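# A Short Proof of Rapid Mixing and Structure Recovery for Bernoulli Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Katselis, Beck and Srikant proved that a Bernoulli autoregressive (BAR) process on $p$ nodes mixes in $O(\log p)$ steps. They also proved that, under an identifiability condition, a greedy algorithm recovers its signed graph from $O(t_{mix}\log p)$ samples. We derive both theorems from one elementary estimate: two suitably coupled trajectories disagree at a given node after $t$ steps with probability at most $\alpha^t$, where $\alpha<1$ is the largest row sum of the weight matrix. The proof is self-contained and recovers the original explicit bounds. It also shows that $O(\log p)$ samples suffice for the same algorithm, which is the optimal order.

## 1. Introduction

Many models of opinions, infections and gene activity assign a bit to each node of a directed network and update it at random according to the bits of its parents. Structure learning asks for the network, given one trajectory. Since successive observations are dependent, a common approach is to bound the mixing time and then apply a general Chernoff bound for Markov chains. Katselis, Beck and Srikant [11] took this route for the BAR model, which they introduced.

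The mixing time measures how long the whole network takes to forget its initial state. However, each statistic used by their algorithm reads at most $d+1$ nodes, where $d$ bounds the in-degrees. It is therefore enough to know how quickly a single node forgets, and working with this quantity shortens the argument.

### 1.1 Main Results

We reprove the two main results of [11]: the mixing bound (their Theorem 3) and the recovery guarantee (their Theorem 4). Numbering and comparisons refer to the arXiv version. The model and the algorithm are unchanged, no hypothesis is added, and both conclusions are strengthened.

### 1.2 Other Related Work

The tools used here are classical.

- Viewing a linear update rule as copying a random neighbor is standard for the noisy voter model [9] and the influence model [1]. Logarithmic mixing of the noisy voter model is proved in [14] and [5]. The contraction in Lemma 1 is of the type studied by Dobrushin and by Vaserstein [16], so Section 6 applies a known argument.
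- Lemma 2 is an instance of the method that combines a coupling with the Azuma–Hoeffding argument [10]; see [15], [6], [3] and the account in [13]. We prove the case we need in full.
- Replacing a ratio by a linear combination of its numerator and denominator, as in Lemma 3, is Fieller's device [8].

Ost and Reynaud-Bouret [12] obtain concentration for local statistics of related processes from backward genealogies. Chevallier and Ost [4] apply that result to a mean-field model of BAR form. Bagewadi and Chatterjee [2] obtain logarithmic sample complexity for a different algorithm in a related model with memory. Parameter estimation for BAR processes is studied in [17] and [18].

The contribution of this paper is the short analysis of the algorithm of [11], and with it the removal of the mixing time from that algorithm's sample complexity.

### 1.3 Organization

Section 2 outlines the argument. Sections 3 and 4 recall the model and the algorithm, and Section 5 states the theorems. Their complete proofs occupy Sections 6 and 7. Sections 8 and 9 add a matching lower bound and treat the single-site versions of the model, and Section 10 concludes.

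## 2. Main Contributions: A Conceptual Overview

**Theorem 1** (Mixing, informal). *A BAR process mixes in $O(\log p)$ steps. Its single-site versions mix in $O(p\log p)$ steps.*

**Theorem 2** (Recovery, informal). *For fixed model constants, under the identifiability condition, the algorithm of [11] finds every edge and its sign with high probability from $n=O(\log p)$ samples, in $O(np^2)$ operations.*

At each step, a BAR node either copies one parent, possibly negated, or takes a fresh random bit. A disagreement between two trajectories survives only by being copied, so its probability at any one node is at most $\alpha^t$.

- Summing this bound **over nodes** gives $p\alpha^t$, which is the mixing theorem.
- Summing it **over time** gives $1/(1-\alpha)$. This limits the effect of one observation on a local statistic and yields the recovery theorem.

Several ingredients of [11] are then unnecessary:

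- the inequality for expectations of products;
- the imported Chernoff bound for Markov chains;
- the auxiliary chain of consecutive pairs and its mixing time;
- the computation of stationary marginals;
- the separate estimation of numerators and denominators for each stage of the algorithm.

## 3. Bernoulli Autoregressive Processes

Fix $1\le d\le p$ and $\rho_w\in(0,1)$. Each node $i\in[p]$ has a nonempty set $\mathcal S(i)$ of at most $d$ parents, partitioned into $\mathcal S^+(i)$ and $\mathcal S^-(i)$. The weights satisfy $a_{ij}\ge a_{min}>0$ for $j\in\mathcal S(i)$, $a_{ij}=0$ otherwise, and

$$b_i:=1-\sum_j a_{ij}\ge b_{min}>0 .$$

Put $f_{ij}(u)=1-u$ if $j\in\mathcal S^-(i)$, and $f_{ij}(u)=u$ otherwise.

The state at time $k$ is $X_k=(X_{k,1},\dots,X_{k,p})\in\{0,1\}^p$. Its bits are updated independently according to

$$X_{k+1,i}\sim \mathrm{Ber}\Big(\sum_j a_{ij}f_{ij}(X_{k,j})+b_iW_{k+1,i}\Big),$$

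where the $W_{k+1,i}$ are fresh independent $\mathrm{Ber}(\rho_w)$ variables. Thus, given $X_k=x$, the bits of $X_{k+1}$ are independent with means

$$g_i(x)=\sum_j a_{ij}f_{ij}(x_j)+b_i\rho_w. \tag{1}$$

All transition probabilities are positive, so there is a unique stationary law $\pi$. The mixing time $t_{mix}(\theta)$ is the least $t\ge0$ such that $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\theta$ for every $x$. We write

$$\alpha=\max_i\sum_j a_{ij}\in(0,1),\qquad q=(1-\alpha)\min\{\rho_w,1-\rho_w\}\le\tfrac12 .$$

In this notation, the constant $\bar\beta$ of [11] equals $q^d(1-\alpha)\rho_w$.

## 4. BAR Learning

We observe $X_0,\dots,X_{n-1}$ with $X_0\sim\pi$, and we want all the sets $\mathcal S^\pm(i)$.

### 4.1 BAR Structure Observer

For a node $i$, a set $S\subseteq[p]$ and a pattern $z\in\{0,1\}^S$, let

$$r_i(S,z)=P(X_{1,i}=1\mid X_{0,S}=z).$$

Its empirical version is $\hat r_i(S,z)=U/V$, where

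$$U=\frac1{n-1}\sum_{k=0}^{n-2}\mathbb I\{X_{k,S}=z\}\,X_{k+1,i},\qquad V=\frac1n\sum_{k=0}^{n-1}\mathbb I\{X_{k,S}=z\}. \tag{2}$$

If $V=0$, the estimate may be set arbitrarily. The conditional influence of $l$ on $m$ is

$$\nu_{m|l}=r_m(\{l\},1)-r_m(\{l\},0),$$

and $\hat\nu_{m|l}$ is defined in the same way from $\hat r$.

**Algorithm BARObs** [11]. The inputs are the sample, $d$, and a threshold $0<\tau\le a_{min}/4$. For each node $m$:

1. *Supergraph selection.* Let $\hat{\mathcal S}(m)$ consist of the $d$ nodes $l$ with the largest $|\hat\nu_{m|l}|$.
2. *Supergraph trimming.* Let $\hat v=\max_z\hat r_m(\hat{\mathcal S}(m),z)$, and retain the patterns $z$ with $\hat r_m(\hat{\mathcal S}(m),z)>\hat v-2\tau$. Output as positive parents the nodes equal to $1$ in every retained pattern. Output as negative parents those equal to $0$ in every retained pattern.

### 4.2 BAR Identifiability Condition

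For $j\in\mathcal S(m)$ and $l\in[p]$, put

$$D_{mjl}=E[f_{mj}(X_{0,j})\mid X_{0,l}=1]-E[f_{mj}(X_{0,j})\mid X_{0,l}=0].$$

If $l$ is a parent of $m$, then $D_{mll}=\pm1$ is the sign of its edge. The parents whose correlation with $l$ opposes this sign form the set

$$\mathcal L_{ml}=\{j\in\mathcal S(m):D_{mll}D_{mjl}<0\}.$$

The condition requires, for each $m$, numbers $\eta_m>\chi_m>0$ such that

$$a_{ml}-\sum_{j\in\mathcal L_{ml}}a_{mj}|D_{mjl}|\ge\eta_m\qquad\text{for } l\in\mathcal S(m), \tag{I1}$$

$$|D_{mjl}|\le\frac{\eta_m-\chi_m}{\sum_{j'}a_{mj'}}\qquad\text{for } j\in\mathcal S(m),\ l\notin\mathcal S(m). \tag{I2}$$

**Remark.** In [11] these inequalities are written through intermediate upper bounds $\gamma_{j,ml}$ and $\eta_{\mathcal S^c(m)}$ on $|D_{mjl}|$, with further restrictions on the ranges of the constants. That formulation implies (I1) and (I2) with the same $\chi_m$.

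## 5. Main Results

### 5.1 Mixing Time Bound

**Theorem 3.** *For every BAR process and every $\theta\in(0,1)$,*

$$t_{mix}(\theta)\le\left\lceil\frac{\log(p/\theta)}{\log(1/\alpha)}\right\rceil\le\left\lceil\frac{\log(p/\theta)}{1-\alpha}\right\rceil .$$

Theorem 3 of [11] has the larger quantity $p/(\theta(1-\alpha))$ in place of $p/\theta$.

### 5.2 Sample Complexity and Correctness of BARObs

Set

$$K=2^{d+1}p\binom pd,\qquad h=\frac{72\,d^2}{(1-\alpha)^2\,\tau^2\,q^{2d}} .$$

**Theorem 4.** *Let $X_0\sim\pi$ and $\gamma\in(0,1)$. Assume the identifiability condition, $0<\tau\le a_{min}/4$, and $\tau<\min_m\chi_m/2$. Then BARObs returns the true signed graph with probability at least $1-\gamma$ whenever*

$$n\ge h\log(2K/\gamma). \tag{3}$$

*In particular, the conclusion holds if, for some $\theta\le1/8$ and $C\ge1/2$,*

$$n\ge 1+\frac{288\,\log(CK/\gamma)\,t_{mix}(\theta)}{\tau^2\bar\beta^3}. \tag{4}$$

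Theorem 4 of [11] gives success probability $(1-\gamma)^2$ under (4), for an unspecified constant $C$. Its hypothesis $\tau\le\varepsilon<\min_m\chi_m/2$ implies ours.

**Remark.** Selection takes $O(np^2+p^2\log p)$ operations and trimming takes $O(pd(n+2^d))$. Under (3) we have $n\ge\max\{2^d,\log p\}$, so the total is $O(np^2)$.

## 6. Proof of Theorem 3

### Choice of Coupling

At each step, let each node $i$ independently make the following choice:

- with probability $a_{ij}$, *copy* parent $j$, that is, take the value $f_{ij}(X_{k,j})$;
- with probability $b_i$, *refresh*, that is, take the value $W_{k+1,i}$.

The new bits are independent with means (1), so this generates the BAR process. Let $X^x_t$ denote the trajectory started at $x$, with the same choices and the same fresh bits used for every $x$.

**Lemma 1.** *For all states $x,y$, all nodes $i$ and all $t\ge0$,*

$$e_t(i):=P(X^x_{t,i}\ne X^y_{t,i})\le\alpha^t .$$

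*Proof.* After a step, the two trajectories disagree at $i$ exactly when $i$ has copied a parent at which they disagreed. The choice is independent of the past, so

$$e_{t+1}(i)=\sum_j a_{ij}e_t(j)\le\alpha\max_j e_t(j).$$

Since $e_0(i)\le1$, induction gives the claim. ∎

### The Mixing Time Bound

Since $\pi=\sum_y\pi(y)P^t(y,\cdot)$, a union bound over the nodes gives

$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\max_y P(X^x_t\ne X^y_t)\le p\,\alpha^t .$$

This is at most $\theta$ once $t\ge\log(p/\theta)/\log(1/\alpha)$. The second inequality of Theorem 3 follows from $\log(1/\alpha)\ge1-\alpha$. ∎

## 7. Proof of Theorem 4

We first turn Lemma 1 into a tail bound, then apply it to the estimates $\hat r$, and finally check the two stages of the algorithm.

### 7.1 Concentration of Local Statistics

**Lemma 2.** *Let $G$ be a real function of $(x_0,\dots,x_{n-1})$. Suppose that flipping a single bit $x_{k,j}$ changes $G$ by at most $c_j$, and let $c>0$ satisfy $\sum_jc_j\le c$. Then, for $G=G(X_0,\dots,X_{n-1})$ and $u>0$,*

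$$P(G-EG\ge u)\le\exp\left(-\frac{2(1-\alpha)^2u^2}{nc^2}\right).$$

*Proof.* Let $M_k=E[G\mid X_0,\dots,X_{k-1}]$, so that $M_0=EG$ and $M_n=G$. Fix $k<n$ and condition on the history $x_0,\dots,x_{k-1}$. By the Markov property, $M_{k+1}=\phi(X_k)$, where

$$\phi(x)=E\,G(x_0,\dots,x_{k-1},X^x_0,\dots,X^x_{n-1-k}).$$

Lemma 1 gives

$$|\phi(x)-\phi(y)|\le\sum_{t\ge0}\sum_j c_j\,\alpha^t\le\frac{c}{1-\alpha}=:L .$$

Given the history, $M_{k+1}-M_k$ therefore has mean zero and lies in an interval of length $L$.

The rest is the Azuma–Hoeffding argument. The conditional log-moment generating function of this increment vanishes at $0$, as does its derivative. Its second derivative is the variance of a law on that interval, so it is at most $L^2/4$. The function is thus at most $\lambda^2L^2/8$ at $\lambda$. Conditioning successively gives $Ee^{\lambda(G-EG)}\le e^{n\lambda^2L^2/8}$, and Markov's inequality with $\lambda=4u/(nL^2)$ finishes the proof. ∎

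### 7.2 One Estimate for Both Stages

**Lemma 3.** *Let $X_0\sim\pi$ and $n\ge2$. For every node $i$, every $S$ with $1\le|S|\le d$, and every $z\in\{0,1\}^S$,*

$$P\big(|\hat r_i(S,z)-r_i(S,z)|\ge\tau/2\big)\le2e^{-n/h}.$$

*Proof.* Write $r=r_i(S,z)$. With $U$ and $V$ as in (2), put

$$G_\pm=\pm(U-rV)-\frac\tau2V .$$

If both $G_+$ and $G_-$ are negative, then $V>0$ and $|U/V-r|<\tau/2$. It suffices to show that $P(G_\pm\ge0)\le e^{-n/h}$ for each sign.

From any state, the probability that all nodes of $S$ refresh to the pattern $z$ is at least $q^d$. By stationarity, $EV\ge q^d$ and $EU=r\,EV$. Hence

$$EG_\pm\le-\tau q^d/2 .$$

Flipping one bit of node $j$ changes $U$ by at most $(\mathbb I\{j\in S\}+\mathbb I\{j=i\})/(n-1)$, and changes $V$ by at most $\mathbb I\{j\in S\}/n$. The coefficient of $V$ in $G_\pm$ is at most $2$ in absolute value. So we may take

$$\sum_jc_j\le\frac{d+1}{n-1}+\frac{2d}{n}\le\frac{6d}{n}.$$

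Lemma 2 with $c=6d/n$ and $u=\tau q^d/2$ gives $P(G_\pm\ge0)\le e^{-n/h}$. ∎

### 7.3 Completing the Proof

Assume (3), which implies $n\ge2$. Since $2^d\binom pd\ge2d\cdot(p/d)=2p$, the number of triples $(i,S,z)$ with $|S|\in\{1,d\}$ is at most $2p^2+2^dp\binom pd\le K$. By Lemma 3, with probability at least $1-2Ke^{-n/h}\ge1-\gamma$,

$$|\hat r_i(S,z)-r_i(S,z)|<\tau/2\quad\text{for all these triples.} \tag{5}$$

Assume (5) and fix a node $m$.

**Selection.** By (1),

$$\nu_{m|l}=\sum_{j\in\mathcal S(m)}a_{mj}D_{mjl}.$$

For a parent $l$, (I1) gives $|\nu_{m|l}|\ge D_{mll}\,\nu_{m|l}\ge\eta_m$. For any other $l$, (I2) gives $|\nu_{m|l}|\le\eta_m-\chi_m$. By (5), $|\hat\nu_{m|l}-\nu_{m|l}|<\tau<\chi_m/2$ for all $l$. Every parent therefore ranks above every non-parent, and $\mathcal S(m)\subseteq\hat{\mathcal S}(m)$.

**Trimming.** Put $S=\hat{\mathcal S}(m)$. Although $S$ depends on the data, (5) applies to it, because (5) covers every set of size $d$. As $S$ contains all the parents, (1) gives

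$$r_m(S,z)=\sum_{j\in\mathcal S(m)}a_{mj}f_{mj}(z_j)+b_m\rho_w .$$

Call $z$ *aligned* if it equals $1$ on $\mathcal S^+(m)$ and $0$ on $\mathcal S^-(m)$. The aligned patterns attain the maximum $v$ of this expression. Every other pattern falls short of $v$ by at least $a_{min}\ge4\tau$.

By (5), $|\hat v-v|<\tau/2$. Hence $\hat v-\hat r_m(S,z)$ is less than $\tau$ for aligned $z$, and greater than $3\tau$ otherwise. The algorithm thus retains exactly the aligned patterns. Each non-parent in $S$ takes both values among these patterns, so the output is $(\mathcal S^+(m),\mathcal S^-(m))$.

**Condition (4) implies (3).** Some state has stationary mass at most $1/2$, so $t_{mix}(\theta)\ge1$. Since $K/(2\gamma)\ge2$,

$$\log(2K/\gamma)\le3\log\big(K/(2\gamma)\big)\le3\log(CK/\gamma).$$

Finally, $d^2q^d\le d^22^{-d}\le9/8$, so

$$3h\,\tau^2\bar\beta^3=216\,d^2q^d(1-\alpha)\rho_w^3\le243<288 .$$

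The right side of (4) is therefore at least the right side of (3). ∎

## 8. A Lower Bound on the Sample Complexity

For fixed $d,b_{min},\rho_w,\tau$ and $\gamma$, the bound (3) is $O(\log p)$. A lower bound of this order is derived in [11] from Fano's inequality. A counting argument shows that it persists under the identifiability condition.

**Lemma 4.** *Suppose that a map from samples to graphs succeeds with positive probability on every BAR process satisfying the hypotheses of Theorem 4. Then $n\ge\log_2(p/e)$.*

*Proof.* For a permutation $\sigma$ of $[p]$, give node $i$ the single positive parent $\sigma(i)$, with weight $a_{min}$. Distinct nodes read distinct parents, so $\mathrm{Ber}(\rho_w)^{\otimes p}$ is stationary and $D_{mjl}=0$ for $l\ne j$. Thus (I1) and (I2) hold with $\eta_m=a_{min}$ and $\chi_m=3a_{min}/4>2\tau$.

Each of these $p!$ graphs must be the output for some sample. Hence $2^{np}\ge p!\ge(p/e)^p$. ∎

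## 9. Comparison with Other Models

The *BAR random walk* of [11] stays put with probability $\varphi\in[0,1)$. Otherwise it applies the BAR update at one uniformly chosen node. The non-lazy walk is the case $\varphi=0$. Let $\alpha'=\max_j\sum_ia_{ij}$.

**Theorem 5.** *For every $\theta\in(0,1)$, the BAR random walk satisfies*

$$t_{mix}(\theta)\le\left\lceil\frac{p\,\log(p/\theta)}{(1-\varphi)(1-\min\{\alpha,\alpha'\})}\right\rceil .$$

*Proof.* Run two copies with the same random choices. A given node is updated with probability $\kappa=(1-\varphi)/p$, so the recursion in Lemma 1 becomes

$$e_{t+1}(i)=(1-\kappa)e_t(i)+\kappa\sum_ja_{ij}e_t(j).$$

One step multiplies $\max_ie_t(i)$ by at most $1-\kappa(1-\alpha)$, and multiplies $\sum_ie_t(i)$ by at most $1-\kappa(1-\alpha')$. Therefore

$$\sum_ie_t(i)\le p\exp\big(-\kappa t(1-\min\{\alpha,\alpha'\})\big),$$

and we conclude as in Section 6. ∎

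This contains Theorem 6 of [11] and removes its assumption $\alpha'<1$. The freedom to use either row or column sums is well known for spin systems [7].

## 10. Conclusions

One bound on the disagreement probability at a single node gives both main theorems of [11]. Applying it directly to the statistics that BARObs computes shortens the proof of recovery. It also lowers the guaranteed sample size from $O(\log^2p)$ to the optimal order $O(\log p)$.
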